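\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\intt}{\operatorname{int}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\cF}{\mathcal F}
\newcommand{\FBP}{\mathcal F_{\mathrm{BP}}}

\begin{document}

\title[Bishop--Phelps Cones and Denting Points]{Bishop--Phelps Cones and
Denting Points:\\ Directional Fineness by a Chord Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a simpler proof of a theorem of Garc\'ia-Casta\~no and
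Melguizo-Padial: the Bishop--Phelps cones of a real normed space form a
directionally fine family exactly when all unit vectors are denting points
of the unit ball. In dimension at least two, each point of a slice lies on
a chord whose endpoints are unit vectors of the corresponding cone. Hence
a narrow cone has a small slice, and no auxiliary slice has to be
constructed. The proof is self-contained, works one direction at a time,
and gives the optimal constant in the passage from cones to slices.
\end{abstract}

\maketitle

\section{Introduction}

Bishop--Phelps cones originate in the study of support points of convex
sets \cite{Phelps1974}. Since each of them is described by one linear
functional and the norm, they have become a common tool for scalarization
and nonlinear separation in vector optimization; see, for instance,
\cite{Jahn2009,Kasimbeyli2010,HaJahn2017,GKT2023,GGMT2025}.

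Garc\'ia-Casta\~no and Melguizo-Padial \cite{GM2026} call a family of cones
\emph{directionally fine} when every direction is interior to arbitrarily
narrow members of the family. From this property they derive separation
and approximation theorems by passing to finite subcovers, and in
\cite{GM2026b} they extend the method to radiant and co-radiant sets. The
result that ties the theory to the geometry of the norm is
\cite[Theorem~4.1]{GM2026}. It states that directional fineness of the
Bishop--Phelps family is equivalent to property~$(G)$ of Fan and Glicksberg
\cite{FanGlicksberg1958}, which requires each unit vector to be a denting
point of the unit ball. The purpose of this note is to simplify the proof
of that theorem, in its full generality. The original proof is the only
earlier one known to us.

The substantial implication goes from narrow cones to small slices.
Narrowness restricts only directions, whereas a slice also contains vectors
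of norm less than one. In \cite{GM2026} this is overcome by estimating the
functional at the given direction, cutting a new slice at a level adjusted
to that estimate, and bounding the radial and directional deviations of its
points separately.

We replace these steps by convexity. Through a point of the slice, draw a
chord of the unit ball on which the functional is constant. Its endpoints
are unit vectors of the cone, so they lie in a small ball around the given
direction, and therefore the whole chord does. Thus the functional and the
level that define a narrow cone already define a small slice.

Section~2 contains the definitions and a standard fact on interior points.
Section~3 gives the chord argument and the theorem, followed by a
comparison with the original proof and an example showing that the constant
obtained is optimal.

\section{Slices and Directionally Fine Families}

In this section we fix the notation and describe cones and slices by the
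same parameters.

Let $X$ be a nonzero real normed space, not necessarily complete, with
origin $0_X$, closed unit ball $B_X$, unit sphere $S_X$, and dual $X^*$.
Put $B(x,r):=x+rB_X$. For $A\subset X$, the interior and the convex hull of
$A$ are $\intt A$ and $\co A$, and $\cone A:=\{ta:t\geq0,\ a\in A\}$.

\begin{definition}[{\cite[Definition~2.6]{GM2026}}]
A family $\cF$ of closed cones is \emph{directionally fine} if to each
$u\in S_X$ and each $\varepsilon\in(0,1)$ there corresponds some
$C\in\cF$ with $u\in\intt C$ and $C\subset\cone B(u,\varepsilon)$. It is
\emph{convex directionally fine} if its convex members suffice for this.
\end{definition}

For $f\in S_{X^*}$ and $\alpha\in\R$, write
\[
C(f,\alpha):=\{x\in X:f(x)\geq\alpha\|x\|\},\qquad
T(f,\alpha):=\{x\in B_X:f(x)\geq\alpha\}.
\]
The cone $C(f,\alpha)$ and the closed slice $T(f,\alpha)$ contain the same
unit vectors. The \emph{Bishop--Phelps family} $\FBP$ consists of the cones
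$C(f,\alpha)$ with $f\in S_{X^*}$ and $0<\alpha<1$. They are closed and
convex, because $f-\alpha\|\cdot\|$ is continuous and concave.

\begin{definition}
A point $u\in S_X$ is a \emph{denting point} of $B_X$ if it lies in open
slices $\{x\in B_X:f(x)>\beta\}$, $f\in S_{X^*}$, of arbitrarily small
diameter.
\end{definition}

In terms of closed slices, $u$ is a denting point if and only if, for each
$\varepsilon>0$, there are $f\in S_{X^*}$ and $\alpha\in\R$ with
\begin{equation}\label{eq:denting}
f(u)>\alpha,\qquad T(f,\alpha)\subset B(u,\varepsilon).
\end{equation}
To see this, take any $\alpha\in(\beta,f(u))$ in one direction, and
$\beta=\alpha$ in the other.

The following fact is well known and is used without proof in
\cite{GM2026}; see \cite{Jahn2009,HaJahn2017} for the basic theory of these
cones. We prove it to keep the note self-contained.

\begin{lemma}\label{lem:interior}
Let $C(f,\alpha)\in\FBP$ and $u\in S_X$. Then $u\in\intt C(f,\alpha)$ if
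and only if $f(u)>\alpha$.
\end{lemma}

\begin{proof}
The inequality is sufficient by continuity. Conversely, let $u$ be an
interior point. Since $\|f\|>\alpha$, there is $w\in X$ with
$f(w)>\alpha\|w\|$, and we may scale $w$ so that $u-w\in C(f,\alpha)$. Then
$f(u)=f(u-w)+f(w)>\alpha\|u-w\|+\alpha\|w\|\geq\alpha$.
\end{proof}

\section{The Bishop--Phelps Family: Chords and Directional Fineness}

We first show that a narrow Bishop--Phelps cone has a small slice. The
characterization of directional fineness then follows from the definitions.

\begin{proposition}\label{prop:chord}
Let $\dim X\geq2$, $C(f,\alpha)\in\FBP$, $u\in S_X$, and
$\varepsilon\in(0,1)$. Then
\[
C(f,\alpha)\subset\cone B(u,\varepsilon)
\quad\Longrightarrow\quad
T(f,\alpha)\subset B(u,2\varepsilon).
\]
\end{proposition}

\begin{proof}
Every unit vector $v$ of $C(f,\alpha)$ lies in $B(u,2\varepsilon)$. Indeed,
$v=y/\|y\|$ for some $y\in B(u,\varepsilon)$, and
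$\|v-y\|=\bigl|\|u\|-\|y\|\bigr|\leq\varepsilon$.

Let $x\in T(f,\alpha)$ and choose a nonzero $z\in\ker f$. The line
$x+\R z$ meets $B_X$ in a segment, possibly a single point, which contains
$x$ and has its endpoints on $S_X$. On this line $f$ has the constant value
$f(x)\geq\alpha$, so the endpoints are unit vectors of $C(f,\alpha)$. Hence
they lie in the convex set $B(u,2\varepsilon)$, and so does $x$.
\end{proof}

We can now prove \cite[Theorem~4.1]{GM2026}, which we state in pointwise
form.

\begin{theorem}\label{thm:main}
Let $X$ be a real normed space. For $u\in S_X$, the following are
equivalent:
\begin{enumerate}
\item[\rm(i)] $u$ is a denting point of $B_X$;
\item[\rm(ii)] for each $\varepsilon\in(0,1)$ there is
$C(f,\alpha)\in\FBP$ with $u\in\intt C(f,\alpha)$ and
$C(f,\alpha)\subset\cone B(u,\varepsilon)$.
\end{enumerate}
In particular, $\FBP$ is directionally fine exactly when all points of
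$S_X$ are denting points of $B_X$, and in that case it is convex
directionally fine.
\end{theorem}

\begin{proof}
Assume (i). Given $\varepsilon\in(0,1)$, take $f$ and $\alpha$ as in
\eqref{eq:denting}. Then $0_X\notin T(f,\alpha)$, so
$0<\alpha<f(u)\leq1$. Thus $C(f,\alpha)\in\FBP$, and $u$ is interior to it
by Lemma~\ref{lem:interior}. The unit vectors of this cone lie in
$T(f,\alpha)\subset B(u,\varepsilon)$, which gives (ii).

Assume (ii). If $\dim X=1$, then $u$ is an endpoint of the interval $B_X$,
and hence a denting point. Otherwise, Lemma~\ref{lem:interior} and
Proposition~\ref{prop:chord} give $f(u)>\alpha$ and
$T(f,\alpha)\subset B(u,2\varepsilon)$. This is \eqref{eq:denting} with
$2\varepsilon$ in place of $\varepsilon$, so (i) holds.

The last assertion follows by letting $u$ range over $S_X$, since all
members of $\FBP$ are closed and convex.
\end{proof}

The proof is now complete. The next two remarks explain which of its
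ingredients come from earlier work.

\begin{remark}\label{rem:comparison}
The implication (i)$\Rightarrow$(ii) follows the idea of \cite{GM2026},
except that positivity of $\alpha$ comes from $0_X\notin T(f,\alpha)$
rather than from a lower estimate for $f(u)$. The bound on unit vectors at
the start of the proof of Proposition~\ref{prop:chord} is the usual
normalization inequality, which enters the original proof through
\cite[Proposition~3.14]{GM2026}.

The two proofs of (ii)$\Rightarrow$(i) differ from that point on. In our
notation, the original one shows that $f(u)\geq1-2\varepsilon$, selects a
new level $\beta$ with $\max\{\alpha,1-3\varepsilon\}<\beta<f(u)$, and adds
a radial error $3\varepsilon$ to the directional error $2\varepsilon$. This
places the smaller slice $\{x\in B_X:f(x)>\beta\}$ in $B(u,5\varepsilon)$.
The chord argument needs no further estimate and no new level, and it
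places all of $T(f,\alpha)$ in $B(u,2\varepsilon)$. Its only cost is that
the trivial case $\dim X=1$ must be set apart.
\end{remark}

\begin{remark}\label{rem:hull}
Writing a point of a convex set as a convex combination of the endpoints of
a chord is a classical device, familiar from the proof of Minkowski's
theorem on extreme points. For $\dim X\geq2$, it amounts here to the
elementary identity
\[
T(f,\alpha)=\co\bigl(C(f,\alpha)\cap S_X\bigr).
\]
Convex hulls of norm-bases $C\cap S_X$ are also the objects through which
the separation conditions of \cite{Kasimbeyli2010,GKT2023,GGMT2025} are
formulated. We claim no novelty for the device or for the identity. Our
contribution is their use in the proof of Theorem~\ref{thm:main}.
\end{remark}

Neither the constant nor the restriction on the dimension in
Proposition~\ref{prop:chord} can be improved.

\begin{example}\label{ex:sharp}
Let $X=\R^2$ with $\|x\|=|x_1|+|x_2|$, and put $u=(1,0)$, $f(x)=x_1$, and
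$\alpha=1/(1+\varepsilon)$, where $0<\varepsilon<1$. The ball
$B(u,\varepsilon)$ has vertices $(1\pm\varepsilon,0)$ and
$(1,\pm\varepsilon)$, so
\[
\cone B(u,\varepsilon)=\{x:|x_2|\leq\varepsilon x_1\}=C(f,\alpha).
\]
The point $(1,\varepsilon)/(1+\varepsilon)$ of $T(f,\alpha)$ is at distance
$2\varepsilon/(1+\varepsilon)$ from $u$. Letting $\varepsilon\downarrow0$
shows that the factor $2$ cannot be replaced by a smaller constant.

If instead $X=\R$, $u=1$, and $f(x)=x$, then
$C(f,\alpha)=[0,+\infty)=\cone B(u,\varepsilon)$ for all
$\alpha,\varepsilon\in(0,1)$. However, $T(f,\alpha)=[\alpha,1]$ is not
contained in $B(u,2\varepsilon)$ when $\alpha<1-2\varepsilon$.
\end{example}

\section{Conclusions}

In dimension at least two, a Bishop--Phelps cone and its slice are the
conic hull and the convex hull of the same set of unit vectors. Directional
fineness and property~$(G)$ both say that these sets provide arbitrarily
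small neighborhoods of each point of the sphere, which explains their
equivalence. The finite separation and approximation results for
Bishop--Phelps cones in \cite[Section~4]{GM2026} use the characterization
only through its statement, so they can be based on the present proof
without change.

\end{document}
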